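\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\Fcat}{\mathbf{F}_{\text{cat}}}
\newcommand{\Fcode}{\mathbf{F}_{\text{code}}}
\newcommand{\KL}{D_{\text{KL}}}
\DeclareMathOperator{\tr}{tr}

\title{Category information in wide neural layers:\\
A short proof of the asymptotic Fisher formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy neural layer loses part of the information that its input carries about a category. Bonnasse-Gahot and Nadal found that, for a wide layer, this loss is half the mean trace of the categorical Fisher information matrix times the inverse of the neural one. Their formula, which underlies their account of categorical perception, was obtained by the Laplace method.
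Here we prove it by a single integration by parts. We compute no Gaussian integral and use no limit theorem for the shape of the posterior. The proof holds in any dimension and for any number of categories, for bounded or unbounded feature spaces, and for discrete or continuous activities. It does not assume that the cells are independent.
We also make explicit two regularity conditions that are implicit in the Laplace computation. We show that neither can be dropped, and that the one concerning rare events is necessary as well as sufficient. Finally, we check all the hypotheses for standard Poisson and Gaussian population codes.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Subjects who have learned a set of categories tell two nearby stimuli apart more easily when a category boundary lies between them. This effect is known as categorical perception~\cite{Harnad}. Bonnasse-Gahot and Nadal explained it by efficient coding, first for population codes~\cite{BN08,BN12} and then for the layers of deep networks~\cite{BN25}. Their main analytical result gives the mutual information between the category and the activity of $N$ cells, up to order $1/N$. The correction at this order involves two Fisher information matrices, one for the categories and one for the code. To make it small, the code must be most sensitive where the category probabilities change fastest.

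The derivation, given in Ref.~\cite{BN08} and outlined in Appendix B of Ref.~\cite{BN25}, relies on the Laplace method, as do the corresponding results for a continuous parameter~\cite{ClarkeBarron,BrunelNadal}. The leading order vanishes, so that the expansion has to be carried further. A shorter argument, based on the Cram\'er-Rao bound, appears in Ref.~\cite{BN12} and in Appendix A of Ref.~\cite{BN25}. It gives only one inequality, and requires that the bias of the decoder be negligible. In statistics, the same quantity is the Bayes risk of a predictive distribution when the data and the target follow different models; see Ref.~\cite{Komaki} for expansions in the case of independent, identically distributed data. The usual rigorous route to such risks is to prove that the posterior is asymptotically Gaussian (the Bernstein-von Mises theorem), and then that its moments converge~\cite{IH,vdV}.

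We use instead the identity obtained by integrating by parts against the posterior. This tool is classical. It is the source of the van Trees inequality~\cite{GillLevit}. Versions of it, known as Stein identities, have been used to expand posterior distributions~\cite{Woodroofe,Weng} and to prove their asymptotic normality~\cite{Fischer,Rosa}, in Ref.~\cite{Rosa} together with a smooth cutoff. The closest argument that we know is due to Dehaene and Barthelm\'e~\cite{DB}. They combine the identity with a Taylor expansion of the score to estimate the moments of a one-dimensional, strongly log-concave density with bounded higher logarithmic derivatives, and they control the remainders with the Brascamp-Lieb inequality. Our contribution is to apply the identity directly to the error of the optimal decoder. This error has zero posterior mean by construction, so that no bias has to be estimated. The second moment of the score, which the Fisher information provides, then suffices to control the remainder, without log-concavity or higher derivatives.

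In Sec.~\ref{sec:result} we give the framework and state the formula. Section~\ref{sec:proof} contains the whole proof, and in Sec.~\ref{sec:discussion} we compare it with the earlier approaches. The two appendices, which the proof does not use, concern the hypotheses. We check them for standard codes in Appendix~\ref{app:codes}, and show why they are needed in Appendix~\ref{app:role}.

\section{The mutual information of a wide coding layer}
\label{sec:result}

\subsection{General framework}

\subsubsection{Categories and feature space}

As in Ref.~\cite{BN25}, we consider a Markov chain $Y\to\X\to\R$. The category $Y$ takes the values $1,\dots,M$. The feature $\X$ belongs to a set $\mathcal X\subset\mathbb R^K$, and lies almost surely in its interior $\Omega$. The law of $(Y,\X)$ does not depend on $N$. The density $P(\x)$ and the probabilities $p_y(\x)=P(y|\x)$ are positive and continuously differentiable on $\Omega$. The categorical Fisher information is
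\begin{equation}
\Fcat(\x)=\sum_{y=1}^M\frac{\nabla p_y(\x)\,\nabla p_y(\x)^{\mathsf T}}{p_y(\x)}.
\end{equation}

\subsubsection{Coding layer}

The activity $\R$ of the $N$ cells, discrete or continuous, has a likelihood $P(\rr|\x)$ which is positive and twice continuously differentiable in $\x\in\Omega$. All derivatives are taken with respect to $\x$. The neural Fisher information and the curvature of the log-likelihood are
\begin{equation}
\Fcode(\x)=E\big[\nabla\ln P(\R|\x)\,\nabla\ln P(\R|\x)^{\mathsf T}\,\big|\,\X=\x\big],
\qquad
\Hs(\x,\rr)=-\nabla^2\ln P(\rr|\x).
\end{equation}
In regular models $\Fcode(\x)$ is also the mean of $\Hs(\x,\R)$ given $\X=\x$. The optimal decoder is
\begin{equation}
q_y(\R)=P(y|\R)=E[p_y(\X)\,|\,\R].
\label{eq:q}
\end{equation}
We write $\mathbf p$ and $\mathbf q$ for the probability vectors $(p_y)$ and $(q_y)$.

\subsubsection{Asymptotic notation}

Limits are taken as $N\to\infty$, with $K$ and $M$ fixed, under the joint law of $(\X,\R)$. We write $o_P(1)$ for a sequence that tends to zero in probability, and $O_P(1)$ for one that is bounded in probability. A sequence $A_N$ is \emph{uniformly integrable} if $E|A_N|$ is bounded and $E[|A_N|\mathbf 1_S]$ tends to zero with the probability of the event $S$, uniformly in $N$ and $S$. A bounded moment of order greater than one is sufficient, and the property is preserved by conditional expectations. If two uniformly integrable sequences differ by $o_P(1)$, their means differ by $o(1)$ (Vitali's theorem).

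\subsection{Hypotheses}
\label{sec:hyp}

The first two hypotheses are those stated in Ref.~\cite{BN25}, in precise form.

\begin{itemize}
\item[(H1)] \emph{The posterior is sharply peaked.} The density $P(\x|\rr)$ has a maximum on $\mathcal X$ at a point $\m(\rr)$, chosen measurably, and $\X-\m(\R)=o_P(1)$.

\item[(H2)] \emph{The neural Fisher information is invertible and of order $N$.} There are positive continuous functions $a,b$ on $\Omega$ such that $Na(\x)\mathbb I\preceq\Fcode(\x)\preceq Nb(\x)\mathbb I$. Moreover, $N\tr(\Fcat\Fcode^{-1})$ is bounded by a fixed function of $\x$ with finite mean.
\end{itemize}

We write $\m$ for $\m(\R)$. By (H1), the segment $[\m,\X]$ lies in $\Omega$ with probability tending to one, and any fixed continuous function on $\Omega$ varies by $o_P(1)$ along it.

Reference~\cite{BN25} also assumes whatever regularity the computation requires. Two such requirements matter: a Laplace evaluation yields the curvature at the peak, which one replaces with $\Fcode$, and it ignores rare events. We state them explicitly.

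\begin{itemize}
\item[(H3)] \emph{The curvature is self-averaging.} One has $N^{-1}\sup_{\x'\in[\m,\X]}\|\Hs(\x',\R)-\Fcode(\X)\|=o_P(1)$.

\item[(H4)] \emph{Rare events do not contribute at order $1/N$.} For some decoder $\mathbf g(\rr)$ with values in the probability vectors, the rescaled cost $\mathcal C_N=N\KL(\mathbf p(\X)\|\mathbf g(\R))$ is uniformly integrable.
\end{itemize}

The decoder in (H4) need not be optimal or efficient. With $\mathbf g=\mathbf p(\m)$, the condition follows from a crude moment bound on the width of the peak (Appendix~\ref{app:moment}).

\subsection{Main result}

\noindent\textbf{Theorem.} \emph{Under (H1)--(H4),}
\begin{equation}
I[Y,\R]=I[Y,\X]-\frac12\int\tr\big(\Fcat(\x)\,\Fcode^{-1}(\x)\big)\,P(\x)\,d^K\x+o(1/N).
\label{eq:main}
\end{equation}

This is the formula of Ref.~\cite{BN25}, Sec.~4.1. For $K=1$ the trace is the ratio $F_{\text{cat}}/F_{\text{code}}$. The statement becomes false if either (H3) or (H4) is removed (Appendix~\ref{app:examples}). Furthermore, given (H1)--(H3), Eq.~(\ref{eq:main}) implies (H4), so that no weaker condition on rare events is possible (Appendix~\ref{app:converse}).

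\section{Proof of the asymptotic formula}
\label{sec:proof}

\subsection{Main steps}

By Eq.~(\ref{eq:q}), the loss $I[Y,\X]-I[Y,\R]$ equals $E[\KL(\mathbf p(\X)\|\mathbf q(\R))]$. With all functions evaluated at $(\X,\R)$, set
\begin{equation}
\delta_y=N\Big(p_y\ln\frac{p_y}{q_y}-p_y+q_y\Big),\qquad
\tau_y=N\,\frac{\nabla p_y^{\mathsf T}\,\Fcode^{-1}\,\nabla p_y}{2p_y},\qquad
U_y=\sqrt N\,(p_y-q_y).
\end{equation}
We have to show that $\sum_yE[\delta_y]-\sum_yE[\tau_y]\to0$. We drop the index $y$ when a single category is considered.

Let $\T=-N^{-1/2}\nabla\ln P(\X|\R)$ be the rescaled posterior score. We use two exact identities:
\begin{equation}
E[U\,|\,\R]=0,\qquad\qquad
\sqrt N\,E[h\,\T\,|\,\R]=E[\nabla h\,|\,\R].
\label{eq:exact}
\end{equation}
The first one is Eq.~(\ref{eq:q}). The second one holds for any $h(\x,\rr)$ that is continuously differentiable in $\x$ with compact support in $\Omega$, because $\int\nabla\big(h\,P(\x|\rr)\big)\,d^K\x=0$.

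The idea is that $\delta$ is quadratic in $U$, while $U$ is affine in $\T$, with coefficients depending only on $\R$. We replace \emph{one} of the two factors $U$ by this affine function, and Eq.~(\ref{eq:exact}) evaluates the result.

\subsection{Local expansions}
\label{sec:local}

\noindent\emph{The loss is quadratic in $U$.}
Let $V=\sqrt N(p_y-g_y)$. Pinsker's inequality gives $2V^2\le\mathcal C_N$. Since $U=V-E[V|\R]$, we have $U^2\le\mathcal C_N+E[\mathcal C_N|\R]$, so that $U^2$ is uniformly integrable by (H4). In particular $U=O_P(1)$, hence $q=p(\X)+o_P(1)$ and $1/q=O_P(1)$.

Now $\delta=Nq\,\phi\big(U/(q\sqrt N)\big)$, where $\phi(t)=(1+t)\ln(1+t)-t$ satisfies $0\le\phi(t)\le t^2$ for $t>-1$, and $\phi(t)\sim t^2/2$ at zero. Therefore
\begin{equation}
0\le\delta\le\frac{U^2}{q},\qquad\qquad\delta=\frac{U^2}{2q}+o_P(1).
\label{eq:quadratic}
\end{equation}

\noindent\emph{The error $U$ is affine in the score.}
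From Bayes' rule and (H2),
\begin{equation}
E\big[|\T|^2\,\big|\,\X\big]\le2Kb(\X)+2|\nabla\ln P(\X)|^2,
\label{eq:score}
\end{equation}
so that $\T=O_P(1)$. Let $\Z=\sqrt N(\X-\m)$ and $\J=\Hs(\m,\R)/N$. By (H2) and (H3), $\J^{-1}=N\Fcode^{-1}(\X)+o_P(1)=O_P(1)$. The posterior score vanishes at an interior maximum, so that, with probability tending to one,
\[
\T=\frac1N\int_0^1\Hs\big(\m+t(\X-\m),\R\big)\,dt\;\Z+\frac{\nabla\ln P(\m)-\nabla\ln P(\X)}{\sqrt N}.
\]
By (H3) this reads $\T=(\J+o_P(1))\Z+o_P(1)$. Hence $\Z=\J^{-1}\T+o_P(1)=O_P(1)$. The mean value theorem gives $\sqrt N\,(p(\X)-p(\m))=\nabla p(\m)\cdot\Z+o_P(1)$, that is,
\begin{equation}
U-c=\w\cdot\T+o_P(1),\qquad\text{with}\quad
c=\sqrt N\,(p(\m)-q),\quad\w=\J^{-1}\nabla p(\m).
\label{eq:affine}
\end{equation}
We set $c=0$ and $\w=0$ if $\m\notin\Omega$ or if $\J$ is singular. Both $c$ and $\w$ depend only on $\R$. We have $\w=O_P(1)$, and then $c=O_P(1)$ by Eq.~(\ref{eq:affine}). Finally, the above expression of $\J^{-1}$ gives
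\begin{equation}
\tau=\frac{\w\cdot\nabla p(\X)}{2q}+o_P(1).
\label{eq:tau}
\end{equation}

\subsection{Integration by parts}
\label{sec:ibp}

Fix $\epsilon>0$. Choose a compact set $\Omega_0\subset\Omega$ and a number $\ell$ such that the event
\begin{equation}
G=\big\{\m\in\Omega_0,\ \text{and}\ |c_y|,\,|\w_y|,\,1/q_y\le\ell\ \text{for all }y\big\}
\end{equation}
has probability at least $1-\epsilon$ for large $N$. This event depends only on $\R$. Let $\chi(\x)$ be a smooth function with compact support in $\Omega$, equal to $1$ in a neighborhood of $\Omega_0$. By (H1), the probability that $G$ occurs while $\X$ is outside this neighborhood tends to zero.

Write $E_G[\,\cdot\,]=E[\mathbf 1_G\,\cdot\,]$, and $\simeq$ for equality up to $o(1)$. Then
\begin{equation}
\begin{aligned}
E_G[\delta]\;&\simeq\;E_G\Big[\frac{U^2}{2q}\Big]\;=\;E_G\Big[\frac{U\,(U-c)}{2q}\Big]\\
&\simeq\;E_G\Big[\frac{\chi\,U\;\w\cdot\T}{2q}\Big]\;=\;E_G\Big[\frac{\w\cdot\nabla\big(\chi\,(p-q)\big)}{2q}\Big]\;\simeq\;E_G[\tau].
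\end{aligned}
\label{eq:chain}
\end{equation}
The two equalities are the identities (\ref{eq:exact}), the second one with $h=\chi\,(p-q)$. They apply because $G$, $q$, $c$ and $\w$ depend only on $\R$. In the three other steps, the integrands differ on $G$ by $o_P(1)$, by Eqs.~(\ref{eq:quadratic}), (\ref{eq:affine}) and (\ref{eq:tau}) respectively. Vitali's theorem applies because all six integrands are uniformly integrable on $G$:
\begin{itemize}
\item the first three are bounded in absolute value by a constant times $1+U^2$;
\item for the fourth, use the Cauchy-Schwarz inequality, $U^2$ being uniformly integrable and $E|\chi\T|^2$ bounded by Eq.~(\ref{eq:score});
\item the fifth is bounded, and the sixth is dominated by (H2).
\end{itemize}

There remains the complement $G^c$. From Eq.~(\ref{eq:q}), $E[\mathcal C_N-\sum_y\delta_y\,|\,\R]=N\KL(\mathbf q\|\mathbf g)\ge0$. Summing Eq.~(\ref{eq:chain}) over $y$, we thus get
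\[
\Big|\sum_yE[\delta_y]-\sum_yE[\tau_y]\Big|\le E\Big[\mathbf 1_{G^c}\Big(\mathcal C_N+\sum_y\tau_y\Big)\Big]+o(1).
\]
By (H2) and (H4), the right-hand side vanishes when $N\to\infty$ and then $\epsilon\to0$. This proves Eq.~(\ref{eq:main}).\hfill$\square$

\section{Discussion}
\label{sec:discussion}

The asymptotic formula follows from the single chain (\ref{eq:chain}). Its factor $1/2$ comes from the Kullback-Leibler divergence, and the matrix $\Fcode^{-1}$ from solving for the displacement $\X-\m$ in terms of the score. Of the two gradients in $\Fcat$, one comes from linearizing $p_y$ and the other from the integration by parts.

A Laplace expansion to relative order $1/N$ involves up to four derivatives of the log-likelihood, and two of the prior and of the category probabilities. Most of these are absent from the final result, and here they never appear. Compared with the Bernstein-von Mises route, we do not approximate the posterior or its normalizing constant, and we need no central limit theorem for the score. Compared with the Cram\'er-Rao and van Trees arguments, we obtain the equality at once, instead of a lower bound on the loss that has to be matched by a separate construction. Since $N$ enters only as the scale of $\Fcode$, it may also stand for an observation time or an inverse noise variance, whenever the hypotheses hold.

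We have not estimated the remainder beyond $o(1/N)$, which would require quantitative versions of the hypotheses. Nor have we given a general treatment of codes whose curvature stays random in the limit. For these the formula itself can change, as shown by the single cell with non-Gaussian noise in Appendix C of Ref.~\cite{BN25}, and by the shared gain in Appendix~\ref{app:examples} below.

\appendix
\numberwithin{equation}{section}
\section*{Appendices}

\section{Checking the hypotheses: Standard population codes}
\label{app:codes}

In this appendix, $C$ denotes constants that do not depend on $N$ or on the location in feature space.

\subsection{A moment condition for rare events}
\label{app:moment}

For $u,v\in(0,1]$ one has $|u-v|\le|\ln u-\ln v|$. Hence, for positive probability vectors,
\begin{equation}
\KL(\mathbf p\|\mathbf p')\le\KL(\mathbf p\|\mathbf p')+\KL(\mathbf p'\|\mathbf p)
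=\sum_y(p_y-p'_y)\ln\frac{p_y}{p'_y}\le\sum_y\Big(\ln\frac{p_y}{p'_y}\Big)^2.
\end{equation}
Take $\mathbf g=\mathbf p(\m)$, and recall that $\Z=\sqrt N(\X-\m)$. If the functions $\ln p_y$ are Lipschitz on $\mathcal X$, then $\mathcal C_N\le C|\Z|^2$. Both (H1) and (H4) then hold as soon as $E|\Z|^k$ is bounded for some $k>2$. For Gaussian categories on $\mathbb R^K$, with possibly different covariance matrices, $|\nabla\ln p_y(\x)|\le C(1+|\x|)$. In that case $\mathcal C_N\le C(1+|\X|+|\Z|)^2|\Z|^2$, and any $k>4$ suffices.

\subsection{Poisson and Gaussian populations}
\label{app:populations}

Let $\mathcal X$ be compact and convex, with $P(\x)$ and the $p_y$ positive and continuously differentiable on $\mathcal X$. Let the tuning curves $f_i(\x)=E[R_i|\x]$ be bounded in $C^3(\mathcal X)$, uniformly in $i$ and $N$. Suppose that they separate the features: for some $\lambda>0$,
\begin{equation}
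\sum_{i=1}^N\big(f_i(\x')-f_i(\x)\big)^2\ge\lambda N|\x'-\x|^2.
\label{eq:separation}
\end{equation}
We show that (H1)--(H4) hold for each of the following types of noise:
\begin{itemize}
\item[(i)] independent Poisson counts, the $f_i$ being uniformly bounded away from zero;
\item[(ii)] independent Gaussian noises, with variances $v_i(\x)$ uniformly bounded in $C^3(\mathcal X)$ and away from zero;
\item[(iii)] correlated Gaussian noise, with a covariance matrix $\boldsymbol\Sigma$ that does not depend on $\x$ and whose eigenvalues lie between two positive constants.
\end{itemize}

\noindent\emph{Mean and fluctuations of the log-likelihood.}
Condition on $\X=\x\in\Omega$, and write
\begin{equation}
\ln\frac{P(\R|\x')}{P(\R|\x)}=-d(\x')+W(\x'),\qquad
W(\x')=\sum_i\big(\theta_i(\x')-\theta_i(\x)\big)\cdot\xi_i,
\end{equation}
where $d(\x')=\KL(P(\cdot|\x)\|P(\cdot|\x'))$. In case (i), $\theta_i=\ln f_i$ and $\xi_i=R_i-f_i(\x)$. In case (ii), $\theta_i=(f_i/v_i,-1/(2v_i))$ and $\xi_i$ is $(R_i,R_i^2)$ minus its mean. In case (iii), $\theta_i=f_i$ and $\boldsymbol\xi=\boldsymbol\Sigma^{-1}(\R-\mathbf f(\x))$.

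The explicit Poisson and Gaussian divergences show that $d(\x')$ is at least a positive constant times the left-hand side of (\ref{eq:separation}). Thus $d(\x')\ge\lambda'N|\x'-\x|^2$ for some $\lambda'>0$. They also show that the derivatives of $d$ up to order three are bounded by $CN$, and that $\nabla^2d(\x)=\Fcode(\x)$. This gives (H2), with constant $a$ and $b$.

Fix an even integer $k>\max(K,2)$. At a given $\x'$, any derivative of $W$ of order one, two or three has $k$th moment at most $CN^{k/2}$. Indeed, in case (iii) it is a centered Gaussian variable of variance at most $CN$. In cases (i) and (ii) it is a sum of independent centered terms with bounded moments, and only $O(N^{k/2})$ products in its $k$th power have a nonzero mean. To pass to suprema we use, as is standard, the Sobolev-Morrey inequality~\cite{AF}: on a bounded convex open set $\Omega$, and for $k>K$, $\sup_\Omega|u|^k\le C\int_\Omega(|u|^k+|\nabla u|^k)$. It gives
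\begin{equation}
E\big[\sup|\nabla W|^k+\sup\|\nabla^2W\|^k\,\big|\,\X=\x\big]\le CN^{k/2}.
\label{eq:sup}
\end{equation}

\noindent\emph{Width and curvature of the peak.}
Since $\m$ maximizes the posterior and $W(\x)=0$,
\begin{equation}
\lambda'N|\m-\x|^2\le d(\m)\le W(\m)+\ln\frac{P(\m)}{P(\x)}\le\big(\sup|\nabla W|+C\big)\,|\m-\x|.
\end{equation}
With Eq.~(\ref{eq:sup}) we get $E|\Z|^k\le C$, hence (H1) and (H4) by Sec.~\ref{app:moment}. Finally $\Hs=\nabla^2d-\nabla^2W$, so that on the segment $[\m,\x]$,
\begin{equation}
\|\Hs(\x',\R)-\Fcode(\x)\|\le CN|\m-\x|+\sup\|\nabla^2W\|.
\end{equation}
The right-hand side has mean at most $C\sqrt N$, which gives (H3).

\section{The role of the two regularity conditions}
\label{app:role}

\subsection{Shared gain and rare failures}
\label{app:examples}

Let $X$ be uniform on $[0,1]$, with two categories and $p_1(x)=(1+x)/3$. Set $\kappa=\frac12\int_0^1F_{\text{cat}}(x)\,dx>0$, and let $\mathcal L=I[Y,X]-I[Y,\R]$. Consider the code
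\begin{equation}
r_i=\sqrt\Gamma\,x+z_i,\qquad i=1,\dots,N,
\end{equation}
where the $z_i$ are independent standard Gaussian variables. The gain $\Gamma$ is independent of $Y$, $X$ and the $z_i$, and one additional cell reports its value. The curvature is $N\Gamma$, and $F_{\text{code}}=NE[\Gamma]$. For a fixed gain $\gamma>0$, the theorem and Sec.~\ref{app:populations} give $N\mathcal L\to\kappa/\gamma$. For a random gain, $\mathcal L$ is the average of the losses at fixed gain.

If $\Gamma$ equals $1$ or $3$ with equal probabilities, all the hypotheses hold except (H3). One gets $N\mathcal L\to2\kappa/3$, whereas Eq.~(\ref{eq:main}) would give $\kappa/2$.

If $\Gamma=0$ with probability $1/N$ and $\Gamma=1$ otherwise ($N\ge2$), all the hypotheses hold except (H4). One gets $N\mathcal L\to\kappa+I[Y,X]$, whereas Eq.~(\ref{eq:main}) would give $\kappa$.

\subsection{Necessity of the condition on rare events}
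\label{app:converse}

Assume (H1)--(H3) and Eq.~(\ref{eq:main}). We show that (H4) holds with $\mathbf g=\mathbf q$, for which $\mathcal C_N=\sum_y\delta_y$. By Eq.~(\ref{eq:main}) and (H2), $E[\mathcal C_N]$ is bounded. It is thus enough to show that $E[\mathcal C_N\mathbf 1_{S_N}]\to0$ for any events $S_N$ whose probabilities tend to zero.

By Pinsker's inequality $E[U^2]$ is bounded, so that $U=O_P(1)$. This is the only consequence of (H4) that was needed for Eqs.~(\ref{eq:quadratic})--(\ref{eq:tau}) and for the choice of $G$ and $\chi$. We repeat the chain (\ref{eq:chain}) with one factor $U$ truncated. For $A>0$, let $\psi(u)=A\tanh(u/A)$ and $\Psi=\psi(U)-E[\psi(U)|\R]$. Taking $h=\chi\Psi/\sqrt N$ in Eq.~(\ref{eq:exact}), we get
\begin{equation}
\begin{aligned}
E_G\Big[\frac{U\psi(U)}{2q}\Big]&=E_G\Big[\frac{\Psi\,(U-c)}{2q}\Big]\simeq E_G\Big[\frac{\chi\,\Psi\;\w\cdot\T}{2q}\Big]\\
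&=E_G\Big[\frac{\w\cdot\big(\chi\,\psi'(U)\nabla p+N^{-1/2}\,\Psi\nabla\chi\big)}{2q}\Big]\simeq E_G[\psi'(U)\,\tau].
\end{aligned}
\end{equation}
Here Vitali's theorem applies because $\Psi$ is bounded, so that the first four integrands have bounded second moments on $G$, while the last one is at most $\tau$.

Since $u\psi(u)\le u^2$, Eq.~(\ref{eq:quadratic}) shows that the positive part of $\mathbf 1_G\,U\psi(U)/(2q)-\mathbf 1_{S_N^c}\,\delta$ is $o_P(1)$. It is at most $\ell A|U|/2$, so its mean tends to zero. Therefore
\begin{equation}
E[\mathbf 1_{S_N^c}\,\delta]\ge E[\tau]-E\big[\big(1-\mathbf 1_G\,\psi'(U)\big)\,\tau\big]-o(1).
\end{equation}
The factor $1-\mathbf 1_G\,\psi'(U)$ lies in $[0,1]$, and for large $N$ its mean is at most $\epsilon+E[U^2]/A^2$. As $\tau$ is uniformly integrable, we can let $\epsilon\to0$ and $A\to\infty$ after $N\to\infty$, and we obtain $E[\mathbf 1_{S_N^c}\,\delta]\ge E[\tau]-o(1)$. We sum over $y$ and compare with Eq.~(\ref{eq:main}), which reads $E[\mathcal C_N]=\sum_yE[\tau_y]+o(1)$. This gives $E[\mathcal C_N\mathbf 1_{S_N}]\to0$, as required.

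\begin{thebibliography}{99}

\bibitem{Harnad} S.~Harnad, editor (1987). \emph{Categorical Perception: The Groundwork of Cognition}. Cambridge University Press.

\bibitem{BN08} L.~Bonnasse-Gahot and J.-P.~Nadal (2008). Neural coding of categories: information efficiency and optimal population codes. \emph{Journal of Computational Neuroscience}, 25:169--187.

\bibitem{BN12} L.~Bonnasse-Gahot and J.-P.~Nadal (2012). Perception of categories: from coding efficiency to reaction times. \emph{Brain Research}, 1434:47--61. arXiv:1102.4749.

\bibitem{BN25} L.~Bonnasse-Gahot and J.-P.~Nadal (2025). Category learning in deep neural networks: Information content and geometry of internal representations. \emph{Physical Review E}, doi:10.1103/mp35-bdx5. arXiv:2510.19021.

\bibitem{ClarkeBarron} B.~S.~Clarke and A.~R.~Barron (1990). Information-theoretic asymptotics of Bayes methods. \emph{IEEE Transactions on Information Theory}, 36:453--471.

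\bibitem{BrunelNadal} N.~Brunel and J.-P.~Nadal (1998). Mutual information, Fisher information, and population coding. \emph{Neural Computation}, 10:1731--1757.

\bibitem{Komaki} F.~Komaki (2015). Asymptotic properties of Bayesian predictive densities when the distributions of data and target variables are different. \emph{Bayesian Analysis}, 10:31--51. arXiv:1503.07643.

\bibitem{IH} I.~A.~Ibragimov and R.~Z.~Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem{vdV} A.~W.~van der Vaart (1998). \emph{Asymptotic Statistics}, Chapter 10. Cambridge University Press.

\bibitem{GillLevit} R.~D.~Gill and B.~Y.~Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli}, 1:59--79.

\bibitem{Woodroofe} M.~Woodroofe (1992). Integrable expansions for posterior distributions for one-parameter exponential families. \emph{Statistica Sinica}, 2:91--111.

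\bibitem{Weng} R.~C.~Weng (2010). A Bayesian Edgeworth expansion by Stein's identity. \emph{Bayesian Analysis}, 5:741--763.

\bibitem{Fischer} A.~Fischer, R.~E.~Gaunt, G.~Reinert and Y.~Swan (2022). Normal approximation for the posterior in exponential families. arXiv:2209.08806.

\bibitem{Rosa} P.~Rosa (2026). Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939.

\bibitem{DB} G.~Dehaene and S.~Barthelm\'e (2015). Bounding errors of Expectation-Propagation. \emph{Advances in Neural Information Processing Systems}, 28. arXiv:1601.02387.

\bibitem{AF} R.~A.~Adams and J.~J.~F.~Fournier (2003). \emph{Sobolev Spaces}, 2nd edition, Theorem 4.12. Academic Press.

\end{thebibliography}

\end{document}
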